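# The exact worst-case complexity of the trust-region method for second-order optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Gould and Toint (2012) proved that the standard trust-region method needs $O(\max[\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}])$ iterations to reach a point with gradient norm at most $\epsilon_g$ and curvature at least $-\epsilon_H$. They left open whether this is sharp for $\epsilon_g<\epsilon_H$. We show that it is not: on functions bounded below with Lipschitz gradient and Hessian, the unmodified method with exact Hessians has worst case of order $\epsilon_g^{-2}+\epsilon_H^{-3}$. In the same setting, we determine all nonincreasing sequences that can bound the gradient norm and the negative curvature from below along a single run. We then allow Hessian errors of size $\delta\le1$ while the gradient norm exceeds $\epsilon_g$. The term $\epsilon_g^{-2}$ is multiplied by $1+\delta/\epsilon_H$ if the radius is never enlarged, and by $\log(2+\delta/\epsilon_H)$ if very successful iterations enlarge it by a fixed factor. The logarithm disappears if the subproblems are solved exactly. Examples in three variables show that all these orders are sharp.

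*Keywords:* Evaluation complexity; Lower bounds; Trust-region methods; Second-order optimality conditions

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth, bounded below and possibly nonconvex. Given tolerances $\epsilon_g,\epsilon_H\in(0,1)$, we ask how many iterations the standard trust-region method may take to find an iterate $x_k$ such that

$$\|\nabla f(x_k)\|\le\epsilon_g\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x_k))\ge-\epsilon_H. \tag{1.2}$$

For adaptive cubic regularization (ARC), the answer is of order $\max[\epsilon_g^{-3/2},\epsilon_H^{-3}]$ (see Nesterov and Polyak [12] and Cartis et al. [2,3]). For the trust-region method, Cartis et al. [3] obtained the bound

$$O\big(\max[\epsilon_g^{-2}\epsilon_H^{-1},\ \epsilon_H^{-3}]\big). \tag{1.3}$$

Examples needing essentially $\epsilon_H^{-3}$ iterations [3] or $\epsilon_g^{-2}$ iterations [2,4] are known. Whether the mixed term $\epsilon_g^{-2}\epsilon_H^{-1}$ can be attained was left open in Section 4 of [3].

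The bound (1.3) has remained the reference. It appears in the monograph [5, Theorem 3.2.6] and in the recent study of radius updates by Rieussec and Bastin [13]. Xu et al. [15] extended it to inexact Hessians. Boumal et al. [1] extended it to manifolds, with models that need to be accurate to second order only when the gradient is small. The mixed term has been removed by *changing the algorithm*. Gratton et al. [9] compute separate first- and second-order steps, and Curtis et al. [7] tie the radius to the optimality measures; both obtain $O(\max[\epsilon_g^{-2},\epsilon_H^{-3}])$. Regularizing the subproblem recovers the order of ARC for $\epsilon_H=\epsilon_g^{1/2}$ [8].

We first show that no change is needed to remove the mixed term: under the assumptions of [3], the standard method takes $O(\epsilon_g^{-2}+\epsilon_H^{-3})$ iterations. We then show how far this can be refined when Hessians are exact. For every deterministic radius update within the standard ranges, nonincreasing sequences $a_k$ and $b_k$ in $[0,1]$ can bound the gradient norm and the negative curvature from below along one run if and only if $\sum(a_k^2+b_k^3)<\infty$. If the subproblems are solved exactly, the criterion becomes $\sum(a_k^2+a_kb_k+b_k^3)<\infty$.

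Finally, we identify when the two tolerances do interact. If Hessians are accurate only where the gradient is small, (1.3) is sharp for a method that never enlarges its radius. Enlarging the radius reduces the factor $\epsilon_H^{-1}$ to $\log(1/\epsilon_H)$, and we prove that this logarithm is attained.

Section 2 states the algorithm and derives the upper bounds. Section 3 characterizes slow convergence with exact Hessians. Section 4 gives the lower bounds for inexact Hessians and compares the results with those for ARC. Section 5 concludes.

## 2. The trust-region algorithm and its worst-case complexity

Write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. At iteration $k$, the method reduces the model

$$m_k(s)=\langle g_k,s\rangle+\tfrac12\langle s,B_ks\rangle$$

in the Euclidean ball $\|s\|\le\Delta_k$. Here $B_k$ is symmetric, and we set $\tau_k=\lambda_{\min}(B_k)$. The Cauchy point $s_k^{\rm C}$ minimizes $m_k$ along $-g_k$ in this ball. If $\tau_k<0$, the eigenpoint is $s_k^{\rm E}=\Delta_ku_k$, where $u_k$ is a unit vector with $\langle g_k,u_k\rangle\le0$ and $\langle u_k,B_ku_k\rangle\le\kappa_{\rm snc}\tau_k$ for a fixed $\kappa_{\rm snc}\in(0,1]$. We call a step *admissible* if it meets the conditions of [3], namely

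$$\|s_k\|\le\Delta_k,\qquad m_k(s_k)\le m_k(s_k^{\rm C}),\qquad m_k(s_k)\le m_k(s_k^{\rm E})\ \text{ if }\tau_k<0 .$$

Two kinds of admissible step matter below. An *elementary* step is the better of $s_k^{\rm C}$ and (if $\tau_k<0$) $s_k^{\rm E}$, with $u_k$ an eigenvector for $\tau_k$. An *exact* step is a global minimizer of $m_k$ in the ball. By [6, Corollary 7.2.2], a step in the ball is exact if and only if, for some $\lambda\ge0$,

$$(B_k+\lambda I)s_k=-g_k,\qquad B_k+\lambda I\succeq0,\qquad\lambda(\Delta_k-\|s_k\|)=0. \tag{2.1}$$

> **Algorithm 2.1: Trust-region algorithm**
>
> **Step 0:** Choose $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Set $k=0$.
>
> **Step 1:** Choose $B_k$. Stop if $\|g_k\|\le\epsilon_g$ and $\tau_k\ge-\epsilon_H$.
>
> **Step 2:** Compute an admissible step $s_k$.
>
> **Step 3:** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/[-m_k(s_k)]$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
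>
> **Step 4:** Choose
> $$\Delta_{k+1}\in\begin{cases}[\Delta_k,\gamma_3\Delta_k]&\text{if }\rho_k>\eta_2\quad\text{(very successful)},\\ [\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1.\end{cases}$$
> Replace $k$ by $k+1$ and go to Step 1.

A *radius rule* is any deterministic way of making the choice in Step 4 from the information computed so far. We denote by $N$ the number of iterations before termination, and by $\mathcal S_k$ the set of successful iterations with index less than $k$. An iteration is *first-order* if $\|g_k\|>\epsilon_g$. Otherwise it is *second-order*, and then $\tau_k<-\epsilon_H$. A rule is *expanding* if, for some $\gamma_e>1$,

$$\Delta_{k+1}\ge\min[\gamma_e\Delta_k,\Delta_0]\quad\text{at every very successful second-order iteration.} \tag{2.2}$$

We use the following assumptions.

**A.1:** $f$ is twice continuously differentiable, and its gradient and Hessian are Lipschitz continuous on $\mathbb R^n$ with constants $L_g,L_H>0$.

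**A.2:** $f\ge f_{\rm low}$ on $\mathbb R^n$.

**A.3:** At every iteration, $\|B_k\|\le\kappa_{\rm B}$ and

$$\|(B_k-H_k)s_k\|\le(\kappa_{\rm BH}\Delta_k+\delta_k)\|s_k\|.$$

Here $\delta_k=\delta\ge0$ at first-order iterations, and $\delta_k=\kappa_0(1-\eta_2)\kappa_{\rm snc}\epsilon_H$ at second-order iterations, for a fixed $\kappa_0\in[0,1)$.

We may and do assume that $\delta\le\kappa_{\rm B}+L_g$. The assumption made in [3] implies A.3 with $\delta=\kappa_0=0$. As in [3], the upper bounds of this section use Lipschitz continuity only on the segments $[x_k,x_k+s_k]$. For the lower bounds we use a condition stronger than A.3.

**A.4:** $\|B_k-H_k\|\le\delta\le1$ if $\|g_k\|>\epsilon_g$, and $B_k=H_k$ otherwise.

The test in Step 1 is the one on which the analysis of [3] rests (see (4.10) there). It coincides with (1.2) under A.4.

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the parameters of the algorithm, the constants $L_g,L_H,\kappa_{\rm B},\kappa_{\rm BH},\kappa_0$ and an upper bound on $f(x_0)-f_{\rm low}$. In particular, $C$ does not depend on $n$, $k$, $\epsilon_g$, $\epsilon_H$ or $\delta$.

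We begin with standard estimates.

**Lemma 2.1.** *Suppose that A.1 and A.3 hold, and let $\kappa_{\rm fm}=\frac12(L_H+\kappa_{\rm BH})$. Then*

$$-m_k(s_k)\ge\tfrac12\|g_k\|\min\big[\|g_k\|/\kappa_{\rm B},\Delta_k\big], \tag{2.3}$$

$$-m_k(s_k)\ge\tfrac12\kappa_{\rm snc}|\tau_k|\Delta_k^2\quad\text{if }\tau_k<0, \tag{2.4}$$

$$\Delta_k\le\Delta_0\,\gamma_2^k\,(\gamma_3/\gamma_2)^{|\mathcal S_k|}. \tag{2.5}$$

*If iteration $k$ is not very successful, then*

$$-(1-\eta_2)\,m_k(s_k)\le\kappa_{\rm fm}\Delta_k^3+\tfrac12\delta_k\Delta_k^2. \tag{2.6}$$

**Proof.** The bounds (2.3) and (2.4) are Lemma 4.2 of [3], and (2.5) follows from Step 4. If $\rho_k\le\eta_2$, the left-hand side of (2.6) is at most $f(x_k+s_k)-f(x_k)-m_k(s_k)$. Taylor's theorem and A.3 bound this by the right-hand side. □

Exact steps give more when the curvature is negative.

**Lemma 2.2.** *Suppose that A.1 holds, $B_k=H_k$, $\tau_k<0$, $s_k$ is exact and iteration $k$ is successful. Then*

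$$-m_k(s_k)\ge\tfrac14\|g_{k+1}\|\min\big[\Delta_k,\ 2|\tau_k|/L_H\big].$$

**Proof.** By (2.1), we have $\lambda\ge|\tau_k|$, $\|s_k\|=\Delta_k$ and $-m_k(s_k)\ge\frac12\lambda\Delta_k^2$. Also, $\|g_{k+1}\|\le\lambda\Delta_k+\frac12L_H\Delta_k^2$. Hence $\lambda\Delta_k\ge\frac12\|g_{k+1}\|$ or $\Delta_k^2\ge\|g_{k+1}\|/L_H$, and each case gives the claim. □

The analysis in [3] bounds the radius below by a multiple of $\min[\epsilon_g,\epsilon_H]$. This can be improved by using the cubic error bound (2.6) at first-order iterations too.

**Lemma 2.3.** *Suppose that A.1 and A.3 hold. There is a constant $\kappa_H\in(0,\Delta_0]$ such that every second-order iteration with $\Delta_k<\kappa_H\epsilon_H$ is very successful. Moreover, for all $k\le N$,*

$$\Delta_k\gtrsim\Delta_{\rm low}\overset{\rm def}{=}\min\big[\epsilon_H,\ \epsilon_g^{2/3},\ \epsilon_g\delta^{-1/2}\big], \tag{2.7}$$

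*where the last term is omitted if $\delta=0$.*

**Proof.** Let iteration $k$ not be very successful. If it is second-order, (2.4) and (2.6) give

$$\tfrac12(1-\kappa_0)(1-\eta_2)\kappa_{\rm snc}\epsilon_H\le\kappa_{\rm fm}\Delta_k,$$

which proves the first claim. If it is first-order, (2.3) and (2.6) give $\epsilon_g\min[\epsilon_g,\Delta_k]\lesssim\max[\Delta_k^3,\delta\Delta_k^2]$. Considering the four cases and using $\delta\lesssim1$, we obtain

$$\Delta_k\gtrsim\min\big[\epsilon_g^{2/3},\ \epsilon_g\delta^{-1/2},\ \epsilon_g^{1/2},\ \epsilon_g\delta^{-1}\big]\gtrsim\Delta_{\rm low}.$$

The radius can decrease only at such iterations, and then $\Delta_{k+1}\ge\gamma_1\Delta_k$. Since $\Delta_0\gtrsim\Delta_{\rm low}$, (2.7) follows. □

**Theorem 2.4.** *Suppose that A.1–A.3 hold. Then*

$$N\lesssim\chi\,\epsilon_g^{-2}+\epsilon_H^{-3},$$

*where*

1. *$\chi=1+\delta/\epsilon_H$ for any radius rule;*
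2. *$\chi=\log(2+\delta/\epsilon_H)$ for an expanding rule;*
3. *$\chi=1$ for an expanding rule, if second-order iterations use $B_k=H_k$ and exact steps.*

*In particular, $N\lesssim\epsilon_g^{-2}+\epsilon_H^{-3}$ for every radius rule when $\delta=0$.*

**Proof.** Let $N_1$ and $N_2$ be the numbers of successful first- and second-order iterations. Their model decreases sum to at most $(f(x_0)-f_{\rm low})/\eta_1$. Since $\Delta_{\rm low}\gtrsim\min[\epsilon_g,\epsilon_H]$, (2.3) gives

$$N_1\lesssim\epsilon_g^{-2}+\epsilon_H^{-2}. \tag{2.8}$$

By (2.5) and (2.7), $N\lesssim1+N_1+N_2+\log(1/\Delta_{\rm low})$. It therefore suffices to bound $N_2$.

*Part 1.* By (2.4) and (2.7),

$$N_2\lesssim\epsilon_H^{-1}\Delta_{\rm low}^{-2}=\max\big[\epsilon_H^{-3},\ \epsilon_g^{-4/3}\epsilon_H^{-1},\ \delta\epsilon_g^{-2}\epsilon_H^{-1}\big].$$

The middle term equals $(\epsilon_g^{-2})^{2/3}(\epsilon_H^{-3})^{1/3}$, so it is at most $\max[\epsilon_g^{-2},\epsilon_H^{-3}]$.

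*Part 2.* Fix a threshold $\bar\Delta\in(0,\gamma_1\kappa_H\epsilon_H]$, and call a second-order iteration *short* if $\Delta_k<\bar\Delta$. By (2.4), the number of successful second-order iterations that are not short is $\lesssim\epsilon_H^{-1}\bar\Delta^{-2}$.

Call a maximal string of consecutive second-order iterations a *block*. A block starts at $k=0$ or just after a successful first-order iteration, so there are at most $N_1+1$ blocks. If a second-order iteration is not short, then $\Delta_{k+1}\ge\bar\Delta$, because either it is very successful or $\Delta_{k+1}\ge\gamma_1\kappa_H\epsilon_H$. The short iterations of a block therefore come first, and they are very successful by Lemma 2.3. If a block has $j\ge1$ short iterations and last index $k$, then (2.2), (2.7) and $\bar\Delta\le\Delta_0$ give

$$\min[\Delta_k,\bar\Delta]\gtrsim\gamma_e^{\,j}\Delta_{\rm low}. \tag{2.9}$$

Now take $\bar\Delta=\gamma_1\kappa_H\min[\epsilon_H,\epsilon_g\epsilon_H^{-1/2}]$, so that $\epsilon_H^{-1}\bar\Delta^{-2}\lesssim\epsilon_H^{-3}+\epsilon_g^{-2}$. Since $\bar\Delta\lesssim\epsilon_H^{1/3}(\epsilon_g\epsilon_H^{-1/2})^{2/3}=\epsilon_g^{2/3}$, we have $\bar\Delta/\Delta_{\rm low}\lesssim1+(\delta/\epsilon_H)^{1/2}$. Thus (2.9) gives $j\lesssim\chi$ in every block. The claim follows from (2.8) and $\chi\lesssim\epsilon_H^{-1}$.

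*Part 3.* If $\epsilon_g\ge\epsilon_H$, Part 1 already gives $N\lesssim\epsilon_H^{-3}$. Otherwise $\Delta_{\rm low}\gtrsim\epsilon_g$, and we take $\bar\Delta=\gamma_1\kappa_H\epsilon_H$. The successful second-order iterations that are not short then number $\lesssim\epsilon_H^{-3}$.

By (2.9), $\min[\Delta_k,\epsilon_H]\gtrsim j\epsilon_g$ at the end of each block. In particular, $j\lesssim\epsilon_g^{-1}$ in the final block. Every other block ends with a successful iteration $k$ such that $\|g_{k+1}\|>\epsilon_g$, and Lemma 2.2 gives $-m_k(s_k)\gtrsim j\epsilon_g^2$. Summing over the blocks shows that there are $\lesssim\epsilon_g^{-2}$ short iterations. □

Part 1 covers the Hessian tolerance of [15], for which $\delta\le\epsilon_H$. The proof uses (2.3) only at first-order iterations and (2.4) only at second-order ones. Part 2 therefore applies to the Euclidean version of the method of [1] under A.3, provided its second-order steps reach the boundary of the trust region, as eigenpoints do.

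## 3. All rates of slow convergence with exact Hessians

In this section $B_k=H_k$ for all $k$, and the algorithm is run with $\epsilon_g=\epsilon_H=0$. Given two sequences, we ask whether some infinite run satisfies

$$\|g_k\|\ge a_k\quad\text{and}\quad\max[0,-\lambda_{\min}(H_k)]\ge b_k\qquad\text{for all }k\ge0. \tag{3.1}$$

The question is in the spirit of the description of GMRES convergence curves in [11].

As in [2,3], we prescribe data along the run and interpolate afterwards. Pairing flat directions with a strongly curved one goes back to the example for Newton's method in [2]. Here we must also control a radius that we do not choose. We do so through rejected steps, and we keep the rejected points away from later iterates by moving along a staircase. The interpolation uses Whitney's extension theorem.

**Lemma 3.1** (Chapter VI, Theorem 4 in [14]). *Let $E\subset\mathbb R^3$, and let quadratic polynomials $P_x$, $x\in E$, satisfy*

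$$\|\nabla^iP_x(x)\|\le M,\qquad\|\nabla^i(P_x-P_{x'})(x)\|\le M\|x-x'\|^{3-i}$$

*for $x,x'\in E$ and $i=0,1,2$. Then some $\varphi\in C^2(\mathbb R^3)$ has Taylor polynomial $P_x$ at each $x\in E$, and $|\varphi|$, $\|\nabla\varphi\|$, $\|\nabla^2\varphi\|$ and the Lipschitz constant of $\nabla^2\varphi$ are bounded by an absolute multiple of $M$.*

The set is assumed closed in [14]. This is no restriction, since the data extend to its closure by continuity.

**Theorem 3.2.** *Fix the parameters of Algorithm 2.1 and any radius rule, and let $B_k=H_k$. Let $\{a_k\}$ and $\{b_k\}$ be nonincreasing sequences in $[0,1]$.*

*(i) Some run with admissible steps, on some function satisfying A.1–A.2, satisfies (3.1) if and only if*

$$\sum_k\,(a_k^2+b_k^3)<\infty.$$

*(ii) Some run with exact steps, on some such function, satisfies (3.1) if and only if*

$$\sum_k\,(a_k^2+a_kb_k+b_k^3)<\infty.$$

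*If the relevant sum is $W<\infty$, one can take $n=3$, with $L_g$, $L_H$ and $f(x_0)-f_{\rm low}$ at most $C(1+W)$, where $C$ depends only on the parameters of the algorithm. In case (ii), every subproblem of the example has a unique solution.*

**Proof of necessity.** Let $w_k$ be the general term of the relevant series, and let $\omega_k=\max[a_k^{2/3},b_k]$. We may assume that $\omega_k>0$ for all $k$, since otherwise the series has finitely many nonzero terms.

If iteration $i\le k$ is not very successful, then (2.3), (2.4) and (2.6) with $\delta_i=0$ give

$$a_k\min[a_k,\Delta_i]+b_k\Delta_i^2\lesssim\Delta_i^3,$$

so that $\Delta_i\gtrsim\omega_k$. As in Lemma 2.3, it follows that $\Delta_k\gtrsim\omega_k$, and hence $-m_k(s_k)\gtrsim a_k^2+b_k^3$. For a successful exact step, Lemma 2.2 also gives $-m_k(s_k)\gtrsim a_{k+1}b_k$. Let $k_1<k_2<\cdots$ be the successful iterations. In both cases, A.2 now gives $\sum_jw_{k_j+1}<\infty$.

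Define $c>0$ by $(\gamma_3/\gamma_2)^c=\gamma_2^{-1/2}$. If $|\mathcal S_k|\le ck$, then (2.5) gives $w_k\le3\omega_k\lesssim\gamma_2^{k/2}$. Otherwise $j=\lfloor ck\rfloor+1$ satisfies $k_j<k$, so $w_k\le w_{k_j+1}$. Each $j$ arises from at most $1+1/c$ values of $k$. Hence $\sum_kw_k<\infty$.

**Proof of sufficiency.** In this part, the hidden constants depend only on the parameters of the algorithm.

*Regularizing the sequences.* Raise $a_0$ and $b_0$ to $1$, which adds at most $3$ to $W$. Then replace $a_j$ by $\max_{i\le j}2^{i-j}a_i$, and $b_j$ likewise. The new sequences dominate the old ones, are nonincreasing, and satisfy

$$a_{j+1}\ge\tfrac12a_j,\qquad b_{j+1}\ge\tfrac12b_j .$$

This at most doubles each of the sums involved. For the mixed sum, note that $2^{i-j}a_i\,2^{l-j}b_l\le2^{p-j}a_pb_p$ for $i,l\le j$ and $p=\min[i,l]$, and that $\sum_{j\ge p}2^{p-j}=2$. The other two sums are treated in the same way. In case (i), we further replace $b_j$ by $\max[b_j,a_j^{2/3}]$, so that $a_j^2\le b_j^3$.

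Define target radii

$$r_j=\Delta_0b_j\ \text{ in case (i)},\qquad r_j=\Delta_0\max[a_j^{1/2},b_j]\ \text{ in case (ii)}.$$

In both cases $r_0=\Delta_0$, $\frac12r_j\le r_{j+1}\le r_j$ and $\max[a_j,b_j]\le r_j/\Delta_0$. Moreover,

$$a_j^2+b_jr_j^2\lesssim r_j^3,\qquad\sum_j(a_j^2+b_jr_j^2)\lesssim1+W. \tag{3.2}$$

*Prescribing the run.* Let $\Lambda=\max[\,6/(\gamma_1\Delta_0),\ (\gamma_1\Delta_0)^{-2},\ 1+2/\gamma_1]$, and let $e_1,e_2,e_3$ be the coordinate vectors. Put $d_j=e_1$ for even $j$ and $d_j=e_2$ for odd $j$. We construct the distinct iterates $z_0,z_1,\dots$ inductively, writing $y_j$ for the third coordinate of $z_j$. Start with $z_0=e_3/\Lambda$ and $f(z_0)=0$, and prescribe

$$\nabla f(z_j)=\Lambda y_je_3+v_j,\qquad\nabla^2f(z_j)=\Lambda e_3e_3^T-b_jd_jd_j^T. \tag{3.3}$$

In case (i), $v_j=0$. In case (ii), $v_j=-b_jr_jd_j+\sigma_ja_je_3$, where $\sigma_j=1$ if $y_j\ge0$ and $\sigma_j=-1$ otherwise. Thus $\|v_j\|\lesssim r_j^2$.

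Whenever $x_k=z_j$, we maintain

$$\gamma_1r_j\le\Delta_k\le2\gamma_3r_j,\qquad\Lambda y_j=a_j\ \text{ in case (i)},\qquad\Lambda|y_j|\le2a_j\ \text{ in case (ii)}. \tag{3.4}$$

These relations hold for $k=0$. Assuming (3.4), we show that the step can be taken of the form

$$s_k=td_j+he_3,\qquad\|s_k\|=\Delta_k,\qquad t>0,\qquad|h|\le3a_j/\Lambda. \tag{3.5}$$

By the choice of $\Lambda$, (3.5) implies $|h|\le\frac12\gamma_1r_j\le\frac12\Delta_k$, and therefore $t\ge\frac12\gamma_1r_j$.

In case (i), choose $h=(a_{j+1}-a_j)/\Lambda$ and $t=(\Delta_k^2-h^2)^{1/2}$. Then $\Lambda(y_j+h)=a_{j+1}$, and

$$-m_k(s_k)=\tfrac12b_j\Delta_k^2+|h|\big(a_j-\tfrac12(\Lambda+b_j)|h|\big)\ge\tfrac12b_j\Delta_k^2\ge\tfrac12\gamma_1^2\Delta_0^2b_j^3\ge\frac{a_j^2}{2\Lambda}.$$

The eigenpoint $\Delta_kd_j$ decreases the model by $\frac12b_j\Delta_k^2$, and the Cauchy point decreases it by at most $a_j^2/(2\Lambda)$. The step is therefore admissible.

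In case (ii), the third component of the gradient is $G=\Lambda y_j+\sigma_ja_j$, and $a_j\le|G|\le3a_j$. The gradient has a nonzero component along $d_j$, so $\lambda>b_j$ in (2.1). The exact step is thus unique and satisfies (3.5), with

$$t=\frac{b_jr_j}{\lambda-b_j},\qquad h=-\frac{G}{\Lambda+\lambda}.$$

From $t\ge\frac12\gamma_1r_j$ we get $\lambda\le b_j(1+2/\gamma_1)\le\Lambda$. It follows that

$$\Lambda|y_j+h|=\Big|\frac{\lambda}{\Lambda+\lambda}\Lambda|y_j|-\frac{\Lambda}{\Lambda+\lambda}a_j\Big|\le a_j\le2a_{j+1}.$$

In both cases,

$$0<-m_k(s_k)\le b_jr_j\Delta_k+\tfrac12b_j\Delta_k^2+\frac{9a_j^2}{2\Lambda}\lesssim a_j^2+b_jr_j^2. \tag{3.6}$$

We now assign the value at the trial point.

- If $\Delta_k>r_j$, set $f(z_j+s_k)=f(z_j)$. The step is rejected, and $\gamma_1r_j\le\Delta_{k+1}\le\gamma_2\Delta_k$.
- If $\Delta_k\le r_j$, set $z_{j+1}=z_j+s_k$ and $f(z_{j+1})=f(z_j)+m_k(s_k)$. The iteration is very successful, and $\gamma_1r_{j+1}\le\Delta_{k+1}\le\gamma_3r_j\le2\gamma_3r_{j+1}$.

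Hence (3.4) persists, whatever the radius rule, and only finitely many steps are rejected at each $z_j$. Since $x_k=z_j$ implies $j\le k$, the data satisfy (3.1).

*Separating the points.* Let $E_j$ consist of $z_j$ and the trial points rejected at $z_j$. We claim that any two of the constructed points, $x\in E_j$ and $x'\in E_l$ with $j\le l$, satisfy

$$\|x-x'\|\gtrsim r_j+\cdots+r_l. \tag{3.7}$$

Suppose first that $l=j$ or $x'=z_{j+1}$. The distance of each point from $z_j$ is then zero or one of the radii tried at $z_j$. The two distances differ by at least $(1-\gamma_2)\gamma_1r_j$, which gives (3.7).

In the remaining cases, $x'-z_j$ is a sum of steps (3.5) that includes one step from each of $z_j,\dots,z_{l'}$, where $l'=\max[j+1,l-1]$. All steps have nonnegative first and second components, and $x-z_j$ is orthogonal to $d_{j+1}$. With $\mathcal I=\{i: j<i\le l',\ i-j\text{ odd}\}$, we obtain

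$$\langle x'-x,d_{j+1}\rangle\ge\frac{\gamma_1}2\sum_{i\in\mathcal I}r_i\ge\frac{\gamma_1}{10}\sum_{i=j}^lr_i .$$

The last inequality holds because $r_j\le2r_{j+1}$ and every index from $j+1$ to $l$ equals $i$, $i+1$ or $i+2$ for some $i\in\mathcal I$. This proves (3.7).

*Interpolating.* We seek $f(x)=\frac12\Lambda y^2+\varphi(x)$, where $y$ is the third coordinate of $x$. The values of $\varphi$ on $E=\bigcup_jE_j$ are determined by those of $f$. By (3.3), its gradient and Hessian at $z_j$ must be $v_j$ and $-b_jd_jd_j^T$. We set them to zero at the rejected points. On $E_j$ we have $\Lambda|y|\le2a_j$, and so

$$|\varphi-f(z_j)|\lesssim r_j^3,\qquad\|\nabla\varphi\|\lesssim r_j^2,\qquad\|\nabla^2\varphi\|\lesssim r_j.$$

For $x,x'$ as in (3.7), the estimates (3.2) and (3.6) give

$$|\varphi(x)-\varphi(x')|\lesssim r_j^3+\dots+r_l^3\lesssim\|x-x'\|^3 .$$

The prescribed gradients and Hessians at both points are $\lesssim\|x-x'\|^2$ and $\lesssim\|x-x'\|$, respectively. Finally, $|\varphi|\lesssim1+W$ on $E$ by (3.2) and (3.6). Lemma 3.1 therefore applies with $M\lesssim1+W$. The resulting $f$ satisfies A.1–A.2 with the stated constants and reproduces the prescribed run. □

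**Corollary 3.3.** *Let $B_k=H_k$ and let the steps be exact. For every radius rule and all $\epsilon_g,\epsilon_H\in(0,\frac12]$, there is a function on $\mathbb R^3$ satisfying A.1–A.2, with $L_g$, $L_H$ and $f(x_0)-f_{\rm low}$ bounded independently of the tolerances, for which $N\ge\max[\epsilon_g^{-2},\epsilon_H^{-3}]$.*

**Proof.** Apply Theorem 3.2(ii) either with $a_k=2\epsilon_g$ for $k<\epsilon_g^{-2}$, or with $b_k=2\epsilon_H$ for $k<\epsilon_H^{-3}$, all other terms being zero. In both cases $W\le9$. □

Gratton et al. [10] showed that, on a fixed function, the usual $O(\cdot)$ bounds improve to $o(\cdot)$. They asked whether further refinement is possible for specific methods. Theorem 3.2 gives the precise limit for the trust-region method with exact Hessians. For instance, the negative curvature can stay above $[(k+3)\log^2(k+3)]^{-1/3}$ for all $k$, but not above $[(k+3)\log(k+3)]^{-1/3}$.

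The theorem also exhibits a benefit of exact steps that the iteration bounds do not show. Take $a_k=(k+1)^{-p}$ and $b_k=(k+1)^{-q}$. Admissible steps allow (3.1) precisely when $p>\frac12$ and $q>\frac13$, while exact steps also require $p+q>1$. With exact steps, either measure can approach its slowest rate, but the two cannot do so together.

## 4. Slow convergence with inexact Hessians

We now show that the factors $\chi$ in Theorem 2.4 cannot be reduced. Fix a smooth, compactly supported function $\psi$ with $|\psi'|\le1$ and $\psi(t)=-t$ on $[-2,2]$. For $\mu\in(0,1]$ and $x=(\xi,\zeta,y)\in\mathbb R^3$, let

$$f(x)=\psi(\mu\xi)+2\epsilon_H\cos\zeta+\tfrac12y^2. \tag{4.1}$$

This function satisfies A.1–A.2 with absolute constants, and $f(x_0)-f_{\rm low}$ is bounded by an absolute constant for the starting points used below. On the strip $\Pi=\{x:\zeta=0,\ |\mu\xi|\le2\}$,

$$\nabla f(x)=(-\mu,0,y),\qquad\nabla^2f(x)=H\overset{\rm def}{=}\operatorname{diag}(0,-2\epsilon_H,1).$$

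No point of $\Pi$ satisfies (1.2). Since $f$ is quadratic on $\Pi$, a step between two points of $\Pi$ has $\rho_k\ge1$ whenever $B_k\succeq H$.

Except in Theorem 4.5, we assume that

$$\epsilon_g\le\epsilon_H,\qquad0<\delta\le1,\qquad\theta\overset{\rm def}{=}\epsilon_H/\delta\le\theta_0. \tag{4.2}$$

The constant $\theta_0>0$ depends only on the parameters of the algorithm and will be decreased finitely many times. Note that $\epsilon_g\le\epsilon_H\le\theta_0$. We set

$$K=\max\big[4/\gamma_1,\ 3\eta_1^{-1/2}\big],\qquad R=K\epsilon_g\delta^{-1/2}\le K\theta .$$

The first lemma shows that Hessian errors can drive the radius down to the order of the last term in (2.7).

**Lemma 4.1.** *Suppose that (4.2) holds and $\mu\le4\gamma_3\epsilon_g\epsilon_H^{1/2}$. Let $x_k\in\Pi$ have $|y|=2\epsilon_g$, and let $\Delta_k>R$. Then the choice $B_k=H-\delta e_1e_1^T$ complies with A.4, and any exact or elementary step is rejected.*

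**Proof.** The iteration is first-order, so A.4 allows this choice. For $\theta_0<\frac12$ we have $\tau_k=-\delta$, and hence $-m_k(s_k)\ge\frac12\delta\Delta_k^2$. The three terms of (4.1) decrease by at most $\mu\Delta_k$, $\epsilon_H\Delta_k^2$ and $2\epsilon_g^2$. For small $\theta_0$, therefore,

$$\rho_k\le\frac{2\mu}{\delta R}+2\theta+\frac{4\epsilon_g^2}{\delta R^2}\le\frac{8\gamma_3\theta^{1/2}}K+2\theta+\frac49\eta_1<\eta_1.\qquad\square$$

**Theorem 4.2.** *Suppose that (4.2) holds, the steps are exact, and $\Delta_{k+1}=\Delta_k$ at very successful iterations. For a function (4.1), a starting point and matrices satisfying A.4,*

$$N\ge\frac{\delta}{3K^2\epsilon_g^2\epsilon_H}.$$

**Proof.** Take $x_0=(0,0,2\epsilon_g)$ and $\mu=3\epsilon_HR=3K\theta^{1/2}\epsilon_g\epsilon_H^{1/2}$. For small $\theta_0$, Lemma 4.1 applies and $\mu R\le1$. Use that lemma until $\Delta_k\le R$, and take $B_k=H_k$ from then on.

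Suppose that $x_k\in\Pi$, $0\le\mu\xi\le1$ and $\Delta_k\le R$, and write $s_k=(s_\xi,s_\zeta,s_y)$. The first row of (2.1) is $\lambda s_\xi=\mu$, so $0<s_\xi\le R$ and $\lambda\ge3\epsilon_H$. The second row is $(\lambda-2\epsilon_H)s_\zeta=0$, so $s_\zeta=0$. Thus $x_k+s_k\in\Pi$, the iteration is very successful, and the radius is unchanged. Each such iteration increases $\mu\xi$ by at most $\mu R$, so there are at least $1/(\mu R)$ of them. □

For $\delta=1$ this is the mixed term of (1.3). We next consider the usual update

$$\Delta_{k+1}=\min[\gamma_3\Delta_k,\Delta_{\max}]\quad\text{at very successful iterations}, \tag{4.3}$$

where $\gamma_3>1$ and $\Delta_0\le\Delta_{\max}\le\infty$. This rule is expanding, so the radius recovers from each collapse. The example must therefore collapse it about $\epsilon_g^{-2}$ times, while decreasing $f$ by only $O(\epsilon_g^2)$ each time. We exploit the zigzagging of steepest descent: a tiny value of $y$ is amplified while the radius grows, and makes the gradient large again at a chosen moment.

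Consider positive numbers $T,\mu,D_0$ and an integer $J\ge1$. Put

$$D_i=\gamma_3^iD_0,\qquad\ell=\mu T^2(1+T^{-2})^{3/2},\qquad\kappa_\ell=\frac{2\gamma_3-1}{\gamma_3-1},$$

and require that

$$T\ge8,\quad4\gamma_3^2\epsilon_HT^2\le1,\quad2\mu\le\epsilon_g,\quad4\mu\le D_0,\quad D_{J-1}\le\ell\le D_J\le\Delta_{\max}. \tag{4.4}$$

In particular, $\mu T^2<\ell<2\mu T^2$. The next lemma does not use (4.2).

**Lemma 4.3.** *Let the algorithm use (4.3), elementary steps, and $B_k=H_k$ when $\|g_k\|\le\epsilon_g$. Fix $T$, $D_0$ and $J$. Let $\mu$ be a continuous, possibly constant, function of $t_0\in[0,1/T]$ such that (4.4) holds throughout. Then some $t_0\in(0,1/T]$ has the following property.*

*From any point of $\Pi$ with $|y|=\mu t_0$ and $0\le\mu\xi\le2-\kappa_\ell\mu\ell$, and with radius $D_0$, the next $J+1$ iterations are very successful second-order iterations in $\Pi$. They increase $\xi$, by at most $\kappa_\ell\ell$ in total, and end with $|y|=\mu T$.*

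**Proof.** Define

$$t_{i+1}=t_i\Big(\frac{D_i}{\mu\sqrt{1+t_i^2}}-1\Big),\qquad0\le i<J.$$

The $t_i$ depend continuously on $t_0$ and vanish when $t_0=0$. Hence some $t_0\in(0,1/T]$ gives $\max_{i\le J}t_i=1/T$. Since $D_i\ge4\mu$, we have $t_{i+1}\ge t_i$ whenever $0\le t_i\le1$. Therefore $0<t_0\le\dots\le t_J=1/T$.

At a point of $\Pi$ with $|y|=\mu t$ and $0<t\le1/T$, the gradient $g$ has norm $\mu\sqrt{1+t^2}\le\epsilon_g$, so the iteration is second-order. A step $-\alpha g$ multiplies $y$ by $1-\alpha$. Along this ray the model is least at $\alpha=1+t^{-2}$, which lies at distance $\mu(1+t^2)^{3/2}t^{-2}$. This distance is decreasing for $t\in(0,1]$ and equals $\ell$ at $t=1/T$.

Consequently, for $i<J$, the Cauchy step with radius $D_i$ has length $D_i$ and takes $t_i$ to $t_{i+1}$. For $i=J$, it has length $\ell\ge D_J/\gamma_3$ and takes $1/T$ to $T$. In each case its model decrease is at least $\frac12\|g\|$ times its length, and hence at least $\mu D_i/(2\gamma_3)$.

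The eigenpoint decreases the model by $\epsilon_HD_i^2$. This is smaller, because

$$\epsilon_HD_i\le\epsilon_H\gamma_3\ell<2\gamma_3\epsilon_H\mu T^2\le\frac{\mu}{2\gamma_3}.$$

So the Cauchy step is chosen each time. The lengths of these steps sum to at most $\kappa_\ell\ell$, and the iterates stay in $\Pi$. All the iterations are thus very successful, and (4.3) produces the radii $D_i$. □

**Theorem 4.4.** *Suppose that (4.2) and (4.3) hold and the steps are elementary. For a function (4.1), a starting point and matrices satisfying A.4, the number of successful second-order iterations is*

$$\gtrsim\epsilon_g^{-2}\log(\delta/\epsilon_H).$$

**Proof.** Take $T=1/(2\gamma_3\epsilon_H^{1/2})$, $\mu=2\epsilon_g/T=4\gamma_3\epsilon_g\epsilon_H^{1/2}$ and $x_0=(0,0,2\epsilon_g)$. For small $\theta_0$,

$$T\ge8,\qquad\gamma_3\ell\le2\theta^{1/2}\le\Delta_0,\qquad\frac\ell R\ge\frac1{\gamma_3K\theta^{1/2}}>\gamma_3, \tag{4.5}$$

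and

$$(1+\kappa_\ell)\mu\ell\le8(1+\kappa_\ell)\epsilon_g^2\le1. \tag{4.6}$$

We describe a cycle that starts from a point of $\Pi$ with $|y|=\mu T=2\epsilon_g$, $0\le\mu\xi\le1$ and a radius larger than $R$. These conditions hold at $x_0$.

First, use Lemma 4.1 until the radius is some $\Delta\in(\gamma_1R,R]$. Then $\Delta>4\epsilon_g$. Put $D_0=\gamma_3\Delta<\ell$, and let $J$ be the first index with $D_J\ge\ell$. Conditions (4.4) hold. Moreover, $\gamma_3^{J+1}\ge\ell/R$, so (4.5) gives $J+1\gtrsim\log(1/\theta)$ for small $\theta_0$. Let $t_0$ be given by Lemma 4.3.

Next, put

$$\alpha=1+t_0/T,\qquad\beta=\alpha^{-1}-(1+T^{-2})^{-1},\qquad B_k=H+\beta I.$$

We have $0\le\beta\le T^{-2}=4\gamma_3^2\theta\delta\le\delta$ for small $\theta_0$, so A.4 holds. Also $\langle g_k,B_kg_k\rangle=\|g_k\|^2/\alpha$ and $\alpha\|g_k\|<4\epsilon_g<\Delta$. The Cauchy step is therefore $-\alpha g_k$, with model decrease $\frac12\alpha\|g_k\|^2\ge2\epsilon_g^2$. The eigenpoint, if there is one, achieves at most $\epsilon_HR^2=K^2\theta\epsilon_g^2$, which is less for small $\theta_0$. The Cauchy step is thus chosen. It stays in $\Pi$ by (4.6), so it is very successful, and it leads to $|y|=\mu t_0$ with radius $D_0$.

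Finally, Lemma 4.3 gives $J+1$ successful second-order iterations. They end with $|y|=\mu T$ and a radius of at least $\ell>R$.

One cycle increases $\mu\xi$ by at most $(1+\kappa_\ell)\mu\ell$. By (4.6), at least $\epsilon_g^{-2}/(8(1+\kappa_\ell))$ cycles are completed. □

The matrices in this proof are chosen adversarially. The logarithm also occurs for a plain, fully specified method that evaluates the Hessian only when the gradient is small.

**Theorem 4.5.** *Let $\Delta_0=1$ and $\eta_1=\eta_2=\frac14$. Double the radius if $\rho_k>\frac14$ and halve it otherwise. Use elementary steps, with $B_k=0$ if $\|g_k\|>\epsilon_g$ and $B_k=H_k$ otherwise. If $\epsilon_g\le\epsilon_H\le2^{-10}$, there are a function (4.1) and a starting point for which this method evaluates the Hessian at no fewer than*

$$2^{-9}\,\epsilon_g^{-2}\log_2(1/\epsilon_H)$$

*distinct iterates.*

**Proof.** Here $\gamma_3=2$, $\kappa_\ell=3$ and $\Delta_{\max}=\infty$. Let $T\ge8$ be the largest power of two with $16\epsilon_HT^2\le1$, and let $D$ be the power of two in $[2\epsilon_g,4\epsilon_g)$. Set $D_0=2D$ and $J=\log_2T$. For $t_0\in[0,1/T]$, put

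$$\alpha=1+t_0/T,\qquad\mu=\frac{D}{\alpha\sqrt{1+T^2}}.$$

Then $\mu\le D/T$ and $\ell=DT(1+T^{-2})/\alpha\in[DT,2DT]=[D_{J-1},D_J]$. Hence (4.4) holds for every $t_0$. Fix $t_0$, and with it $\mu$, by Lemma 4.3, and start from $x_0=(0,0,\mu T)$.

At a point of $\Pi$ with $|y|=\mu T$ and $0\le\mu\xi\le1$, we have $\|g_k\|=D/\alpha>\epsilon_g$. The step is then $-\Delta_kg_k/\|g_k\|$. Since $|\psi'|\le1$,

$$\rho_k\le1-\frac{\alpha\Delta_k}{2D(1+T^{-2})},$$

with equality if the trial point lies in $\Pi$. For $\Delta_k\ge2D$ this gives $\rho_k\le1/(1+T^2)<\frac14$. For $\Delta_k=D$ it gives $\rho_k\ge\frac12$. The radius is a power of two, so it is halved until it equals $D$. The next step leads to $|y|=\mu t_0$ with radius $D_0$. Lemma 4.3 then returns the method to $|y|=\mu T$ with radius $4DT$, and the cycle repeats.

Each cycle increases $\mu\xi$ by at most $4\mu\ell\le8D^2\le2^7\epsilon_g^2\le1$, so at least $2^{-7}\epsilon_g^{-2}$ cycles occur. Each contains $J+1>\frac12\log_2(1/\epsilon_H)-2\ge\frac14\log_2(1/\epsilon_H)$ successful second-order iterations. □

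We can now collect the upper and lower bounds.

**Corollary 4.6.** *Let $\epsilon_g,\epsilon_H\in(0,\frac12]$ and $\delta\in[0,1]$. Consider problems satisfying A.1–A.2 for which $L_g$, $L_H$ and $f(x_0)-f_{\rm low}$ are at most a sufficiently large constant, depending on the parameters of the algorithm. The largest value of $N$ over these problems, over matrices satisfying A.4 and over steps of the stated kind has the order shown below. Each order is attained with $n=3$.*

| Radius after a very successful iteration | Steps | Worst-case order of $N$ |
|---|---|---|
| unchanged | admissible, or exact | $\epsilon_g^{-2}(1+\delta/\epsilon_H)+\epsilon_H^{-3}$ |
| enlarged by (4.3) | admissible | $\epsilon_g^{-2}\log(2+\delta/\epsilon_H)+\epsilon_H^{-3}$ |
| enlarged by (4.3) | exact | $\epsilon_g^{-2}+\epsilon_H^{-3}$ |

**Proof.** The upper bounds are Theorem 2.4. Corollary 3.3 gives a lower bound of order $\epsilon_g^{-2}+\epsilon_H^{-3}$ in every row. This suffices if $\epsilon_g>\epsilon_H$ or $\delta<\epsilon_H/\theta_0$. Otherwise (4.2) holds, and Theorems 4.2 and 4.4 supply the remaining terms. □

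These results revise the comparison with ARC made in [3]. With exact Hessians and $\epsilon_g\to0$, it now reads as follows.

- If $\epsilon_H\le\epsilon_g^{2/3}$, both methods have worst-case order $\epsilon_H^{-3}$. In [3], this was established for $\epsilon_H\le\epsilon_g$.
- If $\epsilon_g^{2/3}<\epsilon_H<\epsilon_g^{1/2}$, the orders are $\epsilon_g^{-2}$ for the trust-region method and $\epsilon_H^{-3}$ for ARC.
- If $\epsilon_H\ge\epsilon_g^{1/2}$, they are $\epsilon_g^{-2}$ and $\epsilon_g^{-3/2}$. For the common choice $\epsilon_H=\epsilon_g^{1/2}$, the trust-region exponent is thus $2$, where (1.3) gives $5/2$.

## 5. Summary and perspectives

The mixed term in (1.3) is not attained under the assumptions for which it was first derived. With exact Hessians, the worst case of the standard trust-region method is of order $\epsilon_g^{-2}+\epsilon_H^{-3}$, and summability conditions describe which monotone lower bounds on the two optimality measures can hold along a run.

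The tolerances do interact in the iteration count when the Hessian error at first-order iterations is much larger than $\epsilon_H$. Corollary 4.6 gives the cost of this interaction. One consequence of Theorems 2.4 and 4.5 is that, for $\epsilon_g\le\epsilon_H^{3/2}$, evaluating the Hessian only when the gradient is small can raise the worst-case number of Hessian evaluations by a logarithmic factor.

Our examples use three variables, and those of Section 3 are tailored to a given deterministic radius rule. We have not determined whether two variables suffice, or whether randomizing the radius removes the logarithm in Theorem 4.5.
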